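# TWO LOWER BOUNDS FOR APPROXIMATE SENSITIVITY ANALYSIS IN WEIGHTED MATROID INTERSECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Let $I$ have maximum weight among the sets of cardinality $k$ that are independent in two matroids on $n$ elements. Sensitivity analysis asks for the gap between $I$ and the second best such set, and for the tolerance of each weight. Both can be read from a digraph that costs $2k(n-k)$ independence queries to construct. We ask how many queries can be saved by accepting an error of a constant factor $\alpha$.

We prove two lower bounds for randomized algorithms, valid even for binary matroids and 0-1 weights, with $I$ given. The first is, up to a constant, the largest number of edges in a bipartite graph with sides $k$ and $n-k$ and no cycle of length at most $2\alpha$. For $n=2k$ it is $\Omega(n^2)$, $\Omega(n^{3/2})$ and $\Omega(n^{4/3})$ when $\alpha$ is less than 2, 3 and 4, respectively. The second, for $n\ge 2k$, is $\Omega(nk^{1/(2\alpha)})$, and $\Omega(nk^{1/3})$ when $\alpha<3$. For rank queries both bounds lose a factor $\log k$.

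We also give randomized rank-query algorithms, assuming polynomially bounded integer weights and given optimal dual variables. They estimate the gap with $\tilde O(n\sqrt k)$ queries for every $\alpha>2$, which is optimal up to logarithmic factors when $n=2k$ and $\alpha<3$, and with $\tilde O(nk^{O((\log\alpha)/\alpha)})$ queries for large $\alpha$.

## 1. Introduction:

Let $M_1$ and $M_2$ be matroids on a set $E$ of $n$ elements with weights $w(e)$, and let $1\le k<n$. We use the terminology of Brezovec, Cornuéjols and Glover [1985]. A set is **feasible** when both matroids have it as an independent set, and problem $(P_k)$ asks for a heaviest feasible set of cardinality $k$, or **$k$-set**. We write $+$ and $-$ for union and difference.

Suppose that $I$ solves $(P_k)$. The **loss** of a feasible $k$-set $I'$ is $w(I)-w(I')$. The **gap** $\Delta$ is the least loss of a feasible $k$-set other than $I$. The **tolerance** $\tau(e)$ is the least loss of a feasible $k$-set that differs from $I$ on $e$. An empty minimum is $\infty$. Thus $\tau(e)$ tells how far $w(e)$ can fall (if $e\in I$) or rise (if $e\notin I$) before $I$ ceases to be optimal, and $\Delta=\min_e\tau(e)$.

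For $\alpha\ge1$, an **$\alpha$-estimate** of $x$ is a number between $x$ and $\alpha x$. Estimates of all the tolerances give an estimate of the gap, so we state our lower bounds for the gap.

Brezovec, Cornuéjols and Glover characterize the optimality of $I$ by means of a digraph $B(I)$, and they recommend their first algorithm for the ease with which it supports sensitivity analysis. Constructing $B(I)$ takes $2k(n-k)$ independence queries. More recent algorithms avoid constructing it. If $r$ bounds the ranks and the weights are integers of size at most $W$, an optimum set can be found with $\tilde O(nr^{3/4}\log W)$ rank queries (Tu [2022]) or $\tilde O(nr\log W)$ independence queries (Ene and Nguyen [2026]). Here $\tilde O$ hides powers of $\log n$. In the unweighted case, Watanabe [2026] finds a second maximum feasible set with $\tilde O(n\sqrt r)$ independence queries. Ranking by weight was studied by Camerini and Hamacher [1989].

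The lower bounds in the literature are much smaller and concern finding an optimum. They are $(\log_23)n-o(n)$ (Harvey [2010]) and $\Omega(n\log n)$ (Blikstad, Mukhopadhyay, Nanongkai and Tu [2023]), both for deterministic algorithms with an independence oracle.

We show that sensitivity analysis needs polynomially more than $n$ queries, whatever constant factor of error is allowed. The main cases are as follows.

| Factor | Lower bound, $n=2k$ | Lower bound, all $n\ge2k$ | Upper bound for the gap |
|---|---|---|---|
| $1\le\alpha<2$ | $n^2$ | $nk$ | $2k(n-k)$, by constructing $B(I)$ |
| $2<\alpha<3$ | $n^{3/2}$ | $nk^{1/3}$ | $\tilde O(n\sqrt k)$ |
| $3\le\alpha<4$ | $n^{4/3}$ | $nk^{1/4}$ | $\tilde O(n\sqrt k)$ |
| large $\alpha$ | $n^{1+1/(2\alpha-1)}$ | $nk^{1/(2\alpha)}$ | $\tilde O(nk^{O((\log\alpha)/\alpha)})$ |

The lower bounds count independence queries, and are divided by $\log k$ for rank queries. The upper bounds in the last three rows count expected rank queries. They assume polynomially bounded integer weights, and that dual variables proving the optimality of $I$ are supplied. The lower bounds hold under these assumptions too.

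Section 3 proves the first bound. It also shows, for every $\alpha$, that this bound is tight up to $O(\log^2n)$ for detecting a competitor that differs from $I$ by one swap. Section 4 proves the second bound, using competitors that differ by two swaps. It rules out $nk^{o(1)}+f(k)$ queries for every function $f$, which the first bound cannot do once $\alpha\ge2$. Section 5 contains the rank-query algorithms.

Several ingredients are borrowed. Harvey introduced communication complexity for matroid intersection. Placing a set disjointness problem on the edges of an extremal graph, as we do in Theorem 1, is a technique from distributed computing. See Drucker, Kuhn and Oshman [2014] and, for approximating shortest directed cycles, Chang et al. [2026] and Chechik, Lifshitz and Mukhtar [2026]. The sources of the algorithmic ideas are named where they are used.

## 2. Preliminary Results:

An algorithm is given $E$, $w$ and an optimal $k$-set $I$. An **independence query** asks whether a set is independent in $M_i$, and a **rank query** asks for its rank $r_i$. Any set may be queried, and only queries are counted. A randomized algorithm must be correct with probability at least $2/3$, and its cost is its expected number of queries on the worst instance.

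The digraph $B(I)$ has node set $E$. For $y\in I$ and $e\in E-I$, it has an arc $(y,e)$ of weight $w(y)-w(e)$ if $I-y+e$ is independent in $M_1$. It has an arc $(e,y)$ of weight 0 if $I-y+e$ is independent in $M_2$. Cycles in digraphs are directed and simple. If a cycle $C$ has nodes $\Sigma\subseteq I$ and $\Sigma'\subseteq E-I$, its weight is $w(C)=w(\Sigma)-w(\Sigma')$.

We need three facts from Brezovec, Cornuéjols and Glover [1985, Theorem 1, Lemma 3 and Theorem 3].

(A) If $I'$ is a feasible $k$-set, then $(I-I')+(I'-I)$ is the node set of a family of disjoint cycles of $B(I)$.

(B) If $C$ is a cycle as above and $I-\Sigma+\Sigma'$ is not feasible, then some family $C'\ne C$ of disjoint cycles has the same node set as $C$.

(C) $I$ is optimal if and only if $B(I)$ has no cycle of negative weight.

The first two lemmas are standard.

**Lemma 1:** $\tau(e)$ is the least weight of a cycle of $B(I)$ through $e$. Hence $\Delta$ is the least weight of a cycle of $B(I)$.

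**Proof:** Let $I'$ be a feasible $k$-set differing from $I$ on $e$. The cycles in (A) have nonnegative weights that sum to the loss of $I'$, and one of them contains $e$. So some cycle through $e$ has weight at most that loss.

Conversely, among the lightest cycles through $e$, let $C$ have the fewest arcs. It suffices to show that $I-\Sigma+\Sigma'$ is feasible. If it is not, take $C'$ from (B). An arc of $C'$ outside $C$ forms, with a part of $C$, a cycle having fewer arcs than $C$. Extend this cycle to a decomposition of the multigraph $C+C'$ into cycles.

The total weight is $2w(C)$, and exactly two of the cycles contain $e$. By (C) and the choice of $C$, both have weight $w(C)$, and hence at least as many arcs as $C$. They therefore use all the arcs of $C+C'$, leaving none for the shorter cycle. This is a contradiction. □

**Lemma 2** (Chakrabarty et al. [2019], Nguyen [2019])**:** Let $Y\subseteq I$ and $X\subseteq E-I$ be nonempty. One rank query decides whether $B(I)$ has an arc from $Y$ to $X$, and $O(\log n)$ queries find one if it exists. The same holds for arcs from $X$ to $Y$. If $|X|=1$, independence queries suffice.

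**Proof:** We have $r_i(I-Y+X)>|I-Y|$ exactly when $I-Y+e$ is independent in $M_i$ for some $e\in X$. This means that $I+e$ is independent or that its circuit meets $Y$. Equivalently, $I-y+e$ is independent for some $y\in Y$. An arc is found by repeatedly halving $X$ and $Y$. □

In the **disjointness problem** on a set of $N$ items, two players hold subsets $X_1$ and $X_2$ and must decide whether they meet. Every protocol with shared random bits and error probability at most a constant less than $1/2$ exchanges $\Omega(N)$ bits (Kalyanasundaram and Schnitger [1992], Razborov [1992]).

**Lemma 3:** Fix a $k$-set $I\subseteq E$ and a number $a$. Suppose that $X_1$ determines a set of arcs from $I$ to $E-I$, and $X_2$ a set of arcs from $E-I$ to $I$, so that in the resulting digraph

(i) if $X_1$ meets $X_2$, some cycle has at most $a$ nodes in $I$, and

(ii) otherwise, every cycle has more than $\alpha a$ nodes in $I$.

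Then an $\alpha$-estimate of the gap requires $\Omega(N)$ independence queries, or $\Omega(N/\log(k+1))$ rank queries. This holds for randomized algorithms, for binary matroids having $I$ as a common base, and for the weights 1 on $I$ and 0 elsewhere.

**Proof:** In both matroids, represent $I$ by the unit vectors of $GF(2)^I$. Represent $e\notin I$ in $M_1$ by the incidence vector of its predecessors, and in $M_2$ by that of its successors. Then $B(I)$ is the given digraph, and player $i$ knows $M_i$. With the stated weights $I$ is optimal, and the weight of a cycle is its number of nodes in $I$. By Lemma 1, an $\alpha$-estimate of $\Delta$ is at most $\alpha a$ exactly when $X_1$ meets $X_2$.

The players run the algorithm on their shared random bits, and player $i$ announces the answer to each query about $M_i$. An answer takes one bit for an independence query and $\lceil\log_2(k+1)\rceil$ bits for a rank query. They stop if the number of queries exceeds twelve times the cost of the algorithm. By Markov's inequality, the protocol errs with probability at most $1/3+1/12<1/2$. □

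For an integer $g\ge1$, let $z_g(a,b)$ be the largest number of edges in a simple bipartite graph with sides of sizes $a$ and $b$ and no cycle of length at most $2g$. Thus $z_1(a,b)=ab$. For fixed $g$ it is known that

$$z_g(m,m)=\Omega(m^{1+\theta}),\qquad \theta=\begin{cases}1/g&\text{if } g=1,2,3,5,\\ 1/(2g-1)&\text{otherwise.}\end{cases}\tag{*}$$

The cases $g=2,3,5$ come from generalized polygons, and the general case from a random graph with its short cycles removed. See Benson [1966] and Füredi and Simonovits [2013]. Erdős's girth conjecture asserts that $\theta=1/g$ is always possible.

## 3. The First Lower Bound:

In this section the competitor that has to be detected is obtained from $I$ by a single swap.

**Theorem 1:** Let $1\le\alpha<g+1$ and $z=z_g(k,n-k)$. A randomized algorithm that finds an $\alpha$-estimate of the gap makes $\Omega(z)$ independence queries, or $\Omega(z/\log(k+1))$ rank queries, even for binary matroids and 0-1 weights.

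**Proof:** Take a bipartite graph $H$ on the sides $I$ and $E-I$, with $z$ edges and no cycle of length at most $2g$. Its edges are the items. An edge $ye$ gives the arc $(y,e)$ if it belongs to $X_1$, and the arc $(e,y)$ if it belongs to $X_2$.

A common edge produces a cycle with one node in $I$. If there is no common edge, no cycle has just two arcs, so every cycle follows a cycle of $H$. It then has at least $2g+2$ nodes, half of them in $I$. Apply Lemma 3 with $a=1$. □

For $\alpha<2$ the bound is $\Omega(k(n-k))$, so constructing all of $B(I)$ is optimal for independence queries. For $n=2k$, (*) gives $\Omega(n^{1+\theta})$.

Although the order of $z_g$ is unknown for most $g$, it is the right quantity for single swaps. The next proof uses the counting argument with which Alon, Hanneke, Holzman and Moran [2021] disambiguate partial concept classes. Kozma and Moran [2013] apply related counting to orientations of graphs. The algorithm saves queries only, and is not claimed to run in polynomial time.

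**Theorem 2:** Let the weights be arbitrary, let $R\ge0$, and let $z=z_g(k,n-k)$. With $O(z\log^2n)$ independence queries, a deterministic algorithm either

(i) finds a cycle of $B(I)$ of weight at most $gR$, or

(ii) establishes that no feasible set of the form $I-y+e$ has loss at most $R$.

**Proof:** A **pair** consists of a node $y\in I$ and a node $e\notin I$. It is **cheap** if $w(y)-w(e)\le R$. Call a cycle **short** if it has at most $2g$ arcs.

Given a set $A$ of arcs, call a set $F$ of pairs **$A$-free** if, however one direction is chosen for each pair of $F$, the chosen arcs together with $A$ contain no short cycle. Let $\Phi(A)$ be the number of $A$-free sets. It can be computed without queries, and it is positive exactly when $A$ has no short cycle. A free set contains no undirected cycle of length at most $2g$, since such a cycle could be directed cyclically. Hence it has at most $z$ pairs, and $\Phi(\emptyset)\le(n^2+1)^z$.

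Let $a$ and $a'$ be the two directions of a pair $f$. We claim that

$$\Phi(A+a)+\Phi(A+a')\le\Phi(A).$$

A set that is $(A+a)$-free or $(A+a')$-free is $A$-free. It does not contain $f$, because $a$ and $a'$ form a short cycle. If $F$ is free in both senses, then $F+f$ is also $A$-free. So $\Phi(A)$ is at least the size of the union of the two families plus the size of their intersection, which proves the claim.

The algorithm starts with $A=\emptyset$ and treats the elements $e\notin I$ in turn. Among the $y$ that form a cheap pair with $e$, let $Y_1$ consist of those with $\Phi(A+(y,e))\le\Phi(A)/2$, and let $Y_2$ consist of the others. By the claim, $\Phi(A+(e,y))\le\Phi(A)/2$ for $y\in Y_2$. Use Lemma 2 to look for an arc from $Y_1$ to $e$ or from $e$ to $Y_2$.

If there is none, each cheap pair at $e$ lacks one of its two arcs, and we pass to the next element. If there is one, add it to $A$. If $A$ now contains a short cycle, that cycle uses only cheap pairs, and (i) holds. Otherwise repeat the step for the same $e$. When all the elements have been passed, (ii) holds.

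Every added arc at least halves $\Phi$, so $O(z\log n)$ arcs are added, at $O(\log n)$ queries each. The unsuccessful steps take $O(n)$ queries in all. Finally $z\ge n-1$, as a spanning tree shows. □

In particular, take the weights of Lemma 3 and $R=1$. The number of independence queries needed to distinguish $\Delta=1$ from $\Delta>g$ lies between $\Omega(z)$ and $O(z\log^2n)$, with or without randomization.

## 4. The Second Lower Bound:

For $g\ge2$, Theorem 1 says little when $n$ is large compared with $k$. Two nodes of $I$ have at most one common neighbor in $H$, so $z_g(k,n-k)\le n+\binom k2$. Thus, for $n\ge k^2$, Theorem 2 deals with single swaps in $O(n\log^2n)$ queries.

We now show that double swaps are polynomially harder. The elements of $I$ will stand for the directed edges of a graph, and the elements of $E-I$ for many copies of its nodes. Copying nodes normally creates short cycles. Here disjointness prevents a walk from turning back, whichever copies it visits.

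**Theorem 3:** Let $1\le\alpha<g+1$. Let $H$ be a simple bipartite graph with $h$ nodes, $m\le k/2$ edges and no cycle of length at most $2g$. Put $t=\lfloor(n-k)/h\rfloor$. A randomized algorithm that finds an $\alpha$-estimate of the gap makes $\Omega(mt)$ independence queries, or $\Omega(mt/\log(k+1))$ rank queries, even for binary matroids and 0-1 weights.

**Proof:** For every edge $uv$ of $H$, put two elements $[u,v]$ and $[v,u]$ in $I$. For every node $v$ of $H$, put elements $v_1,\dots,v_t$ in $E-I$. The remaining elements will be isolated nodes.

The items are the $mt$ couples $(uv,j)$, where $uv$ is an undirected edge and $1\le j\le t$. If $(uv,j)\in X_1$, include the arcs

$$[u,v]\to v_j\quad\text{and}\quad[v,u]\to u_j.$$

If $(uv,j)\in X_2$, include the arcs

$$u_j\to[u,v]\quad\text{and}\quad v_j\to[v,u].$$

A common item gives the cycle $u_j\to[u,v]\to v_j\to[v,u]\to u_j$, which has two nodes in $I$.

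Now let $X_1$ and $X_2$ be disjoint, and consider a cycle with $s$ nodes in $I$. Each passage from one of these nodes to the next has the form

$$[u,v]\to v_j\to[v,x],$$

where $(uv,j)\in X_1$ and $(vx,j)\in X_2$. These two items are different and have the same index $j$. Therefore $x\ne u$.

So the $s$ nodes describe a closed walk of length $s$ in $H$ that never reverses the edge just traversed. Follow the walk until a node is first repeated. The part between its two occurrences is a cycle of $H$, and hence $s\ge2g+2>2\alpha$. Apply Lemma 3 with $a=2$. □

**Corollary:** Fix $\alpha\ge1$ and let $g=\lfloor\alpha\rfloor$. For all large $k$ and all $n\ge2k$, a randomized $\alpha$-estimate of the gap requires $\Omega(nk^{1/(2g)})$ independence queries. For $g=2,3,5$ it requires $\Omega(nk^{1/(g+1)})$. For rank queries, divide by $\log k$.

**Proof:** By (*), after deleting surplus edges, we may take $m=\lfloor k/2\rfloor$ and $h=O(k^{1/(1+\theta)})$. For large $k$ we have $h\le k\le n-k$, so $t\ge n/(4h)$. Thus $mt=\Omega(nk^{\theta/(1+\theta)})$. □

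Both bounds also apply to a step of the first algorithm of Brezovec, Cornuéjols and Glover, which they implement by finding a negative cycle with the fewest arcs. Interchange the weights 0 and 1 in Lemma 3. Then every cycle is negative, and estimating the least number of arcs in a negative cycle within a factor $\alpha$ solves the same disjointness problems.

## 5. Upper Bounds for Rank Queries:

In this section the weights are integers, and $W=1+\max w(e)-\min w(e)$. We assume that variables $D(e)$ are given for which the reduced weights

$$w'(u,v)=w(u,v)+D(u)-D(v)$$

are nonnegative on all arcs of $B(I)$. Such variables exist by (C), and they are of the kind maintained by the second algorithm of Brezovec, Cornuéjols and Glover. They do not change the weight of any cycle. In the instances of Lemma 3 one can take $D=0$, so supplying them does not affect Theorems 1 and 3.

We adapt two methods for explicitly given digraphs. These are the $(2+\epsilon)$-approximation of the shortest cycle through every node by Dalirrooyfard, Jin, Vassilevska Williams and Wein [2022], and the girth approximation of Chechik, Liu, Rotem and Sidford [2020]. Their pruning is expressed here through the landmark bounds of Goldberg and Harrelson [2005]. The task is to make the number of queries depend on the nodes visited and not on the arcs.

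Fix $0<\epsilon\le1$. Let $x$ be the gap or a tolerance, so that $x\in\{0,1,\dots,kW,\infty\}$. An **$(R,c)$-test** accepts if $x\le R$ and rejects if $x>cR$. The test with $R=1/(2c)$ decides whether $x=0$. If $x\ne0$, run the tests with $R=1,1+\epsilon,(1+\epsilon)^2,\dots$, up to the first value that is at least $kW$. Report $cR$ for the least accepted $R$, or $\infty$ if there is none. In this way $O(\log(nW))$ tests give a $c(1+\epsilon)$-estimate.

Now fix $R$. Define the **length** $\lambda(u,v)$ by rounding $w'(u,v)$ up to the nearest number $(\epsilon R/n)(1+\epsilon)^i$ with $i\ge0$ an integer. Lengths are positive, and the length that a possible arc would have is known without queries. The length of a cycle is at least its weight. A cycle of weight at most $R$ has length at most

$$L=(1+2\epsilon)R.$$

All radii $\rho$ below are $O(R)$, so only $O(\log n)$ different lengths are at most $\rho$. For $U\subseteq E$, let $d_U$ denote distance with respect to $\lambda$ in the subgraph of $B(I)$ induced by $U$.

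**Lemma 4:** Let $v\in U$. Let $h\ge0$ be a known function on $U$ with $h(v)=0$ and $h(u)\le\lambda(u,u')+h(u')$ for every arc $(u,u')$ within $U$. Put

$$Z=\{u\in U: d_U(v,u)+h(u)\le\rho\}.$$

With $O(|Z|\log n)$ rank queries we can find $Z$ and the distances from $v$ to its nodes, and decide whether $U$ contains a cycle through $v$ of length at most $\rho$. The same holds with all arcs reversed.

**Proof:** We use a form of Dijkstra's algorithm. Give $v$ the label 0. A node $u$ with label $t(u)$ creates an event $(u,\lambda)$ at time $t(u)+\lambda$ for each length $\lambda\le\rho$. Process the events in order of time. At an event $(u,\lambda)$ with time $t$, consider the unlabelled nodes $u'\in U$ on the side opposite to $u$ for which $\lambda(u,u')=\lambda$ and $t+h(u')\le\rho$. Find the successors of $u$ among them one at a time, by Lemma 2, and label them $t$.

Labels are lengths of paths, so only nodes of $Z$ are labelled. Conversely, let $u'\in Z-v$, and let $u$ precede $u'$ on a shortest path from $v$. The condition on $h$ gives $u\in Z$. By induction on distance, $u$ has the label $d_U(v,u)$, so it creates an event at time $d_U(v,u')$. Node $u'$ is labelled at this event or earlier, and its label is therefore $d_U(v,u')$.

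Each node of $Z$ costs $O(\log n)$ queries to find, and each of its $O(\log n)$ events ends with at most one unsuccessful query.

On a cycle through $v$ of length at most $\rho$, the predecessor $u$ of $v$ lies in $Z$, because $h(u)\le\lambda(u,v)$. So one more query, for an arc into $v$ from the nodes $u\in Z$ with $d_U(v,u)+\lambda(u,v)\le\rho$, settles the last question. □

Fix $U$ and $\rho$, and write $d=d_U$ and $d^*=\min(d,3\rho)$. For a set $S\subseteq U$ of **landmarks**, let $h_S(u,v)$ be the largest of 0 and the numbers

$$d^*(u,s)-d^*(v,s),\qquad d^*(s,v)-d^*(s,u)\qquad(s\in S).$$

Two applications of Lemma 4 for each landmark, with $h=0$ and radius $3\rho$, determine all these numbers in $O(|S||U|\log n)$ queries. Since $d^*$ satisfies the triangle inequality, $h_S(\cdot,v)$ satisfies the hypothesis of Lemma 4. Let $Z_S(v)$ be the corresponding set $Z$.

Call $s$ **close** to $v$ if $s\ne v$ and $d(v,s)+d(s,v)\le2\rho$. In that case $v$ lies on a cycle of weight at most $2\rho$. Whether a landmark is close to $v$ can be seen from the distances already computed.

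**Lemma 5:** Give each $u\in U$ a positive mass $\mu(u)$, and let $m>0$. Put each $u$ in $S$ independently with probability $\min(1,10\mu(u)(\ln n)/m)$. With probability at least $1-n^{-8}$, every $v\in U$ either has a close landmark or satisfies $\mu(Z_S(v)-v)<3m$.

**Proof:** A fixed set of mass at least $m$ misses $S$ with probability at most $n^{-10}$.

Fix $v$. Say that $s$ **excludes** $u$ if $d(v,u)+h_{\{s\}}(u,v)>\rho$. Let $A$ consist of the nodes $a\ne v$ that satisfy $d(v,a)\le\rho$ and are not close to $v$. Of any $a,b\in A$, equal or not, one excludes the other. For otherwise

$$d(v,b)+d^*(a,v)-d^*(a,b)\le\rho\quad\text{and}\quad d(v,a)+d^*(a,b)-d^*(v,b)\le\rho.$$

Since $d^*(v,b)=d(v,b)$, adding gives $d(v,a)+d^*(a,v)\le2\rho$. Then $d^*(a,v)=d(a,v)$, and $a$ is close to $v$, a contradiction.

Let $A'$ consist of the $b\in A$ whose excluders have total mass less than $m$. Summing $\mu(a)\mu(b)$ over the ordered pairs in $A'$ gives $\mu(A')^2\le2m\,\mu(A')$. So $\mu(A')\le2m$.

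Except with probability $n^{-9}$, the set $S$ contains an excluder of every node of $A-A'$, and also contains a node close to $v$ if those nodes have mass at least $m$. Suppose this happens and $v$ has no close landmark. Then $Z_S(v)-v$ is contained in the union of $A'$ and a set of mass less than $m$. Summing the failure probabilities over $v$ completes the proof. □

**Theorem 4:** Fix $\alpha>2$. Assume that the weights are integers and the variables $D(e)$ are given. Then $\alpha$-estimates of the tolerances of any $q$ specified elements can be found with an expected number

$$O(n\sqrt q\,\log^2n\,\log(nW))$$

of rank queries. The answers are always correct.

**Proof:** For a given $R$, take $U=E$, $\rho=L$, unit masses and $m=n/\sqrt q$, and choose landmarks as in Lemma 5. Accept a specified element $v$ if it has a close landmark. Otherwise apply Lemma 4 with $h_S(\cdot,v)$, and accept $v$ if it lies on a cycle of length at most $L$. By Lemma 1, this is an $(R,2+4\epsilon)$-test for $\tau(v)$, whatever $S$ is chosen.

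The expected number of landmarks is $O(\sqrt q\log n)$, and each costs $O(n\log n)$ queries. When the conclusion of Lemma 5 holds, the other searches cost $O(qm\log n)$. When it fails they cost $O(qn\log n)$, which contributes $O(1)$ to the expectation. Choose $\epsilon$ so that $(2+4\epsilon)(1+\epsilon)\le\alpha$. □

Every cycle meets $I$, so the gap is estimated by taking $q=k$. Now let $n=2k$ and $2<\alpha<3$, with $W$ polynomial in $n$ and $D$ given. By Theorems 1 and 4, the number of rank queries needed lies between $\Omega(n^{3/2}/\log n)$ and $O(n^{3/2}\log^3n)$. This holds both for the gap and for all $n$ tolerances.

**Theorem 5:** Fix $0<\delta\le1$, and let $K=\lceil\ln(2/\delta)/\ln(1+\delta)\rceil$. Assume that the weights are integers and the variables $D(e)$ are given. Then a $12K$-estimate of the gap can be found with an expected number

$$O(nk^{2\delta}\log^2n\,\log(nW))$$

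of rank queries. The answer is always correct.

**Proof:** Take $\epsilon=1$, so that $L=3R$. It suffices to give an $(R,6K)$-test. Give mass $\beta=n/k$ to each node of $I$, and mass 1 to every other node. Then $|U|\le\mu(U)\le2n$ for all $U$. The test calls the following procedure on $E$, and rejects if no call accepts.

If $\mu(U)\le4\beta k^\delta$, apply Lemma 4 with $h=0$ to each of the at most $4k^\delta$ nodes of $U\cap I$. Accept if a cycle of length at most $L$ exists.

Otherwise choose landmarks in $U$, with $\rho=KL$ and $m=\mu(U)/(4k^\delta)>\beta$. Accept if some node has a close landmark. If none has, set $U'=U$ and repeat the following step while $U'$ meets $I$. Choose $v\in U'\cap I$, and use Lemma 4 to compute in succession the sets

$$Z_i=\{u\in U': d_{U'}(v,u)+h_S(u,v)\le iL\},\qquad i=0,1,\dots,K.$$

Stop at the first $i<K$ for which

$$\mu(Z_{i+1})^{1+\delta}\le\mu(Z_i)\,\mu(U)^\delta.\tag{**}$$

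Call the procedure on $Z_{i+1}$, and delete $Z_i$ from $U'$. If any computed set has mass greater than $\mu(U)/k^\delta$, abandon the procedure, construct $B(I)$, and answer the test exactly.

We first check that an index satisfying (**) exists unless the procedure is abandoned. Put $x_i=\ln(\mu(U)/\mu(Z_i))$, so that (**) reads $x_i\le(1+\delta)x_{i+1}$. If this failed for every $i<K$, we would have

$$x_0>(1+\delta)^Kx_K\ge(2/\delta)\,\delta\ln k=2\ln k.$$

But $Z_0=\{v\}$ gives $x_0\le\ln(2k)$, and $4\beta<\mu(U)\le2\beta k$ gives $k>2$. This is a contradiction.

Next we prove correctness. Acceptance implies that there is a cycle of weight at most $2KL=6KR$. Conversely, let $C$ be a cycle of length at most $L$ in $U$, and suppose that the call on $U$ reaches the deletion steps. Since $C$ meets $I$, there is a first deleted set $Z_i$ that meets $C$, say in $u$. At that moment $C$ lies in $U'$. For any node $u'$ of $C$, using the parts of $C$ from $u$ to $u'$ and from $u'$ to $u$, we get

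$$d_{U'}(v,u')+h_S(u',v)\le d_{U'}(v,u)+h_S(u,v)+L\le(i+1)L.$$

So $C$ lies in $Z_{i+1}$, and by induction some call accepts.

Finally we count the queries. Every called set has mass at least $\beta$, and the mass falls by a factor $k^\delta$ at each level. So the depth is at most $2/\delta$. The sets deleted within one call are disjoint. By (**), therefore, the sum of $\mu(U)^{1+\delta}$ over the calls at one depth is at most $(2n)^{1+\delta}$. Dividing by $\beta^\delta$ shows that the total mass of all called sets is $O(nk^\delta)$.

A call on $U$ spends an expected $O(k^\delta\mu(U)\log^2n)$ queries on landmarks or on the first case. Computing $Z_0,\dots,Z_{i+1}$ costs $O(K\mu(Z_{i+1})\log n)$, which we charge to the call on $Z_{i+1}$. The total is $O(nk^{2\delta}\log^2n)$.

Each $Z_i$ is contained in $Z_S(v)$. When the conclusion of Lemma 5 holds, its mass is thus less than $3m+\beta<\mu(U)/k^\delta$. There are $O(n^2)$ calls, so the procedure is abandoned with probability $O(n^{-6})$. This adds $O(1)$ to the expected cost. □

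For large $\alpha$ we can choose $\delta=O((\log\alpha)/\alpha)$ with $12K\le\alpha$. Under the assumptions of this section, and for polynomially bounded weights, the exponent of $k$ in the Corollary is therefore best possible for rank queries up to a factor $O(\log\alpha)$.

Three questions remain open. For $n=2k$ we do not know the exact exponent when $\alpha=2$ or $\alpha\ge3$. For $2<\alpha<3$ and $n$ much larger than $k$, our bounds are $nk^{1/3}$ and $nk^{1/2}$, up to logarithmic factors. Lastly, we have not shown that Theorems 4 and 5 hold with independence queries in place of rank queries.

## References:

N. Alon, S. Hanneke, R. Holzman and S. Moran, "A Theory of PAC Learnability of Partial Concept Classes," Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science (2021).

C. T. Benson, "Minimal Regular Graphs of Girths Eight and Twelve," Canadian Journal of Mathematics 18 (1966), 1091–1094.

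J. Blikstad, S. Mukhopadhyay, D. Nanongkai and T.-W. Tu, "Fast Algorithms via Dynamic-Oracle Matroids," arXiv:2302.09796 (2023).

C. Brezovec, G. Cornuéjols and F. Glover, "Two Algorithms for Weighted Matroid Intersection," Management Science Research Report 517, Carnegie-Mellon University (1985); Mathematical Programming 36 (1986), 39–53.

P. M. Camerini and H. W. Hamacher, "Intersection of Two Matroids: (Condensed) Border Graphs and Ranking," SIAM Journal on Discrete Mathematics 2 (1989), 16–27.

D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla and S. C. Wong, "Faster Matroid Intersection," arXiv:1911.10765 (2019).

Y.-J. Chang, Y. Chen, D. Dey, Y. Jiang, G. Mishra, H. T. Nguyen and M. Yang, "The Complexity of Distributed Minimum Weight Cycle Approximation," arXiv:2603.25368 (2026).

S. Chechik, G. Lifshitz and D. Mukhtar, "Girth Approximations in the CONGEST Model," arXiv:2603.27601 (2026).

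S. Chechik, Y. P. Liu, O. Rotem and A. Sidford, "Constant Girth Approximation for Directed Graphs in Subquadratic Time," Proceedings of the 52nd ACM Symposium on Theory of Computing (2020).

M. Dalirrooyfard, C. Jin, V. Vassilevska Williams and N. Wein, "Approximation Algorithms and Hardness for n-Pairs Shortest Paths and All-Nodes Shortest Cycles," arXiv:2204.03076 (2022).

A. Drucker, F. Kuhn and R. Oshman, "On the Power of the Congested Clique Model," Proceedings of the ACM Symposium on Principles of Distributed Computing (2014).

A. Ene and H. L. Nguyen, "A Faster Scaling Algorithm for Maximum Weight Matroid Intersection," arXiv:2611.15822 (2026).

Z. Füredi and M. Simonovits, "The History of Degenerate (Bipartite) Extremal Graph Problems," Erdős Centennial, Bolyai Society Mathematical Studies 25 (2013), 169–264.

A. V. Goldberg and C. Harrelson, "Computing the Shortest Path: A* Search Meets Graph Theory," Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms (2005).

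N. J. A. Harvey, "Query Lower Bounds for Matroid Intersection," RIMS Kôkyûroku Bessatsu B23 (2010), 81–105.

B. Kalyanasundaram and G. Schnitger, "The Probabilistic Communication Complexity of Set Intersection," SIAM Journal on Discrete Mathematics 5 (1992), 545–557.

L. Kozma and S. Moran, "Shattering, Graph Orientations, and Connectivity," Electronic Journal of Combinatorics 20 (2013).

H. L. Nguyen, "A Note on Cunningham's Algorithm for Matroid Intersection," arXiv:1904.04129 (2019).

A. A. Razborov, "On the Distributional Complexity of Disjointness," Theoretical Computer Science 106 (1992), 385–390.

T.-W. Tu, "Subquadratic Weighted Matroid Intersection Under Rank Oracles," arXiv:2212.00508 (2022).

M. Watanabe, "Subquadratic-Query Algorithms for Finding Another Maximum Matroid Intersection," arXiv:2609.18199 (2026).
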